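\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[algo2e,linesnumbered,vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]

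\title{On the Minimax Sample Efficiency of Policy Gradient for Concave Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient (PG) methods can maximize a concave utility of a policy's occupancy measure. Zhang, Ni, Yu, Szepesv\'ari and Wang proved that $\tO(\epsilon^{-2})$ samples suffice when the utility is smooth and the policy satisfies an overparameterization condition. We remove both hypotheses and obtain the optimal dependence on the size of the problem. Consider any MDP with $S$ states, $A$ actions and effective horizon $H=(1-\gamma)^{-1}$, and any concave utility whose supergradients have entries in $[-1,1]$. Using only episodes started from the initial distribution, our Newton-Critic Policy Gradient (NC-PG) method returns a stationary soft-max policy with expected optimality gap $\epsilon$ from $\tO(SAH^3\epsilon^{-2}+S^2AH^3\epsilon^{-1})$ samples. The leading term matches the lower bound for a single linear reward. With a generative model the second term disappears.
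\end{abstract}

\section{Introduction}
We study reinforcement learning (RL) with a general utility in a discounted Markov decision process (MDP) with $S$ states, $A$ actions and effective horizon $H=(1-\gamma)^{-1}$. The problem is
\begin{equation}
\label{prob:main}
\max_\theta\ F(\lambda^{\pi_\theta}),\qquad\text{where}\qquad \pi_\theta(a|s)=\frac{\exp\{\theta_{sa}\}}{\sum_{a'}\exp\{\theta_{sa'}\}}.
\end{equation}
Here $F$ is concave and $\lambda^\pi$ is the occupancy measure
\[
\lambda^\pi(s,a)=\sum_{h\geq0}\gamma^h\,\PP\big(s_h=s,\,a_h=a\mid \pi,\ s_0\sim\xi\big).
\]
The learner knows neither the transition law nor the initial distribution $\xi$. It observes only episodes that start from $\xi$.

The main theorem of Zhang, Ni, Yu, Szepesv\'ari and Wang \cite[Theorem 5.13]{source} states that their variance-reduced method, TSIVR-PG, reaches an expected optimality gap of $\cO(\epsilon)$ with $\tO(\epsilon^{-2})$ samples. They allow general smooth logits in place of $\theta_{sa}$, but make two further assumptions. The utility must be smooth, and the map $\theta\mapsto\lambda^{\pi_\theta}$ must have local inverses with a uniform Lipschitz constant. Barakat, Fatkhullin and He \cite{barakat23} kept this \emph{overparameterization} condition and left its relaxation open. The condition is severe. When it is imposed at every $\theta$, it forces $\lambda^{\pi_\theta}$ to be constant (Proposition \ref{prop:overpara}).

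Without such a condition the learner has to explore, and the question becomes how the sample size depends on $S$, $A$ and $H$. For one linear reward the benchmark is $SAH^3\epsilon^{-2}$ \cite{azar}. The guarantees we know for general concave utilities exceed it by a factor of at least $S$ or $H$; see Table \ref{tab:compare}. We show that neither factor is needed.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Method & Extra hypotheses & Samples (leading term)\\
\hline
Variance-reduced PG \cite{source,barakat23} & smooth, overparameterized & $C\epsilon^{-2}$\\
Optimistic or reward-free \cite{brantley,yu,miryoosefi} & none & $S^2A\,\mathrm{poly}(H)\,\epsilon^{-2}$\\
Reduction \cite{zahavy} to \cite{litsuchiya,b2omd} & none & $SAH^4\epsilon^{-2}$\\
\textbf{NC-PG} (Theorem \ref{thm:main}) & none & $SAH^3\epsilon^{-2}$\\
\hline
Lower bound (Theorem \ref{thm:lower}) & holds for linear $F$ & $SAH^3\epsilon^{-2}$\\
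\hline
\end{tabular}
\caption{Lipschitz concave utilities under episodic sampling, omitting logarithms and Lipschitz constants. The constant $C$ depends on the two extra hypotheses. The third row is our own calculation, explained in Section \ref{sec:related}.}
\label{tab:compare}
\end{table}

\textbf{Main results.} Let $\ell$ bound the entries of the supergradients of $F$.
\begin{itemize}
\item For every finite MDP and every such concave $F$, the NC-PG method returns one stationary soft-max policy with expected optimality gap at most $\epsilon$, using
\[
\tO\Big(\frac{SAH^3\ell^2}{\epsilon^2}+\frac{S^2AH^3\ell}{\epsilon}\Big)
\]
samples (Theorem \ref{thm:main}). We assume no smoothness, overparameterization or coverage by $\xi$.
\item The first term is necessary even for linear $F$ (Theorem \ref{thm:lower}), and it dominates when $\epsilon\leq\ell/S$. To our knowledge this is the first minimax optimal rate for general concave utilities, smooth or not.
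\item With a generative model, a simpler version of the method needs only the first term, for every $\epsilon\in(0,\ell H]$ (Theorem \ref{thm:gen}).
\end{itemize}

\textbf{Technical contribution.} The analysis rests on two ideas.
\begin{itemize}
\item We train the critic to minimize the actor's own logit increment. This loss is exp-concave, so the critic has logarithmic regret. It also contains the variance of the actor's step. The variance therefore has to be bounded for a single comparison critic, which we choose after the run. This gives the factor $H^3$ and a stationary output policy.
\item We use the estimated model only to keep the actor's sampling distribution below twice the true occupancy, up to a small excess. The excess is controlled by \emph{squared} Hellinger distances. For this reason the $S^2A$ parameters of the model enter only the $\epsilon^{-1}$ term.
\end{itemize}

\section{Related Works}
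\label{sec:related}
PG methods for general utilities were developed in \cite{variational,source,barakat23,barakat25}, and we take from \cite{source} the use of $\nabla F$ as a quasi-reward. Their global guarantees rely on invertibility of the occupancy map or on a distribution mismatch coefficient. For cumulative rewards, \cite{cesani} obtains $\tO(\epsilon^{-2})$ under weak gradient domination. Naskar et al.\ \cite{naskar} showed that gradient domination on the whole parameter space makes a bounded objective constant, and Proposition \ref{prop:overpara} is an instance of their observation. Lin, Magd and Vaswani \cite{lin} handle exploration with linear function approximation. They obtain an $\tO(\epsilon^{-2})$ rate, up to a projection error, for smooth utilities whose gradient coordinates each depend on few variables.

In tabular MDPs, concave objectives and convex constraints can be learned by optimistic planning or reward-free exploration \cite{brantley,yu,miryoosefi}. These bounds are quadratic in $S$ unless the utility depends on few linear features. Sharper results exist for special cases, such as entropy \cite{tiapkin} and one linear constraint with a generative model \cite{vaswani}. For a linear reward and a generative model, the optimal rate is known over the full range of $\epsilon$ \cite{genli}. Theorem \ref{thm:gen} gives that rate for every Lipschitz concave utility of the occupancy measure.

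The closest recent work concerns adversarial MDPs \cite{kulkarni,litsuchiya,b2omd}. Li and Tsuchiya \cite{litsuchiya} and Zhang \cite{b2omd} prove that the minimax regret over $K$ episodes has leading order $L\sqrt{XAK}$, for $L$ layers and $X$ states in total. Fenchel duality converts a regret bound against adaptively chosen rewards into a guarantee for concave utilities \cite{zahavy}. Unrolling a discounted MDP gives $L=\tO(H)$ and $X=SL$. This route therefore yields at best $\tO(SAH^3\epsilon^{-2})$ episodes, or $\tO(SAH^4\epsilon^{-2})$ samples, and it returns a mixture of nonstationary policies. Li and Tsuchiya also correct a coarse model by temporal-difference (TD) errors, a principle that our method shares.

Several of our tools are standard. Sampling pairs from a primal occupancy variable and playing it against a value vector is the primal-dual scheme of \cite{wang,jinsidford}, for which \cite{jinsidford} proves an $\tO(SAH^4\epsilon^{-2})$ bound with linear rewards. Comparing with the value function of the output policy appears in \cite{cheng}, and critics with convex losses of the TD error appear in \cite{reps,logisticq}. We also use log-barrier mirror ascent \cite{foster,lee}, confidence sets of occupancy measures \cite{rosenberg}, the online Newton step \cite{ons}, and a form of the total variance argument of \cite{azar}.

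\section{Problem Formulation}
Let $\cS$ and $\cA$ be the finite state and action sets, and let $\gamma\in(0,1)$. We write $x=(s,a)$ for an element of $\cX=\cS\times\cA$, and $P_x$ for the law of the next state. For a distribution $p$ and a function $g$ we write $pg=\sum_sp(s)g(s)$. The normalized occupancy measure $\nu^\pi=\lambda^\pi/H$ lies in the probability simplex $\Delta(\cX)$. Our only assumption is the following.

\begin{assumption}
\label{ass:F}
$F$ is concave on $H\cdot\Delta(\cX)$. At each point $\lambda$ of this set the learner can evaluate a supergradient $\nabla F(\lambda)$ with $\|\nabla F(\lambda)\|_\infty\leq\ell$.
\end{assumption}

In particular $F$ is $\ell$-Lipschitz in the $\ell_1$ norm. Let $\nu^*$ be the normalized occupancy measure of an optimal policy, and let $F^*=F(H\nu^*)$. The following utilities have $\ell=1$. The last two are not smooth.

\begin{example}[Cumulative reward]
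$F(\lambda)=\langle r,\lambda\rangle$ with $\|r\|_\infty\leq1$.
\end{example}
\begin{example}[Simultaneous constraints]
$F(\lambda)=\min_{i\leq m}\{\langle r^{(i)},\lambda\rangle-b_i\}$ with $\|r^{(i)}\|_\infty\leq1$. Our bounds do not depend on $m$.
\end{example}
\begin{example}[Distribution matching]
$F(\lambda)=-\|\lambda-\lambda_0\|_1$ for a target $\lambda_0$ that need not be attainable.
\end{example}

An \emph{episode} starts at $s_0\sim\xi$ and is stopped with probability $1-\gamma$ after each transition. It has $H$ transitions on average, and under $\pi$ it visits $x$ on average $\lambda^\pi(x)$ times. A \emph{sample} is one transition or one draw from $\xi$.

Define the restart kernel $\bar P_x=\gamma P_x+(1-\gamma)\xi$. For a positive vector $q$, let $\pi[q](a|s)=q(s,a)/\sum_{a'}q(s,a')$, so that $\pi_\theta=\pi[e^\theta]$. We use two standard facts \cite[Chapter 6]{puterman}. First, every $\nu^\pi$ solves
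\begin{equation}
\label{eq:flow}
\sum_aq(s',a)=\sum_xq(x)\bar P_x(s')\qquad\text{for all }s'\in\cS,
\end{equation}
and every solution $q\in\Delta(\cX)$ is the normalized occupancy measure of a stationary policy. If $q$ is positive, that policy is $\pi[q]$. Second, let $V$ be the discounted value function of $\pi$ for a reward $r$, and let $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$. The Bellman equation and $(1-\gamma)\xi V=\langle r,\nu^\pi\rangle$ give
\begin{equation}
\label{eq:bellman}
\sum_a\pi(a|s)\bar P_{sa}V-V(s)=\langle r,\nu^\pi\rangle-r_\pi(s).
\end{equation}

\section{The NC-PG Algorithm}
For a run of $T$ iterations we set
\begin{equation}
\label{eq:param}
\iota=\log(5SAHT),\qquad\alpha=\sqrt{\frac{SA\iota}{HT}},\qquad\beta=10S\iota,\qquad\cV=[-2\alpha H,2\alpha H]^{\cS}.
\end{equation}
We always take $T\geq10^4SAH\iota$, which is equivalent to $\alpha H\leq1/100$.

\subsection{PG Estimation with a Newton Critic}
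\textbf{Policy Gradient.} The policy $\pi[q]$ does not depend on the state totals of $q$. We use this freedom to let the exponentiated logits $q_t\in\Delta(\cX)$ also serve as an occupancy estimate. The quasi-reward $r_t=\nabla F(Hq_t)/\ell$ then requires no sampling. Given $x_t=(s_t,a_t)\sim q_t$ and $s_t'\sim\bar P_{x_t}$, define for each critic $v\in\cV$
\begin{equation}
\label{eq:td}
y_t(v)=\alpha r_t(x_t)+v(s_t')-v(s_t),\qquad c_t(v)=-\log\big(1-y_t(v)\big).
\end{equation}
Note that $|y_t(v)|\leq5\alpha H\leq1/20$. The actor adds $c_t(v_t)$ to the logit of $x_t$, where $v_t$ is the current critic. To first order this is the usual soft-max actor-critic step with stepsize $\alpha$ and value estimate $v_t/\alpha$.

\textbf{Newton Critic.} The critic takes an online Newton step on the same function $c_t(\cdot)$. With $g_t=\nabla c_t(v_t)$ and $\|z\|_B^2=z^\top Bz$, the step is
\begin{equation}
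\label{eq:ons}
B_t=B_{t-1}+g_tg_t^\top,\qquad v_{t+1}=\argmin_{v\in\cV}\big\|v-(v_t-2B_t^{-1}g_t)\big\|_{B_t}.
\end{equation}

\subsection{Episodic Sampling and the NC-PG Algorithm}
The learner cannot jump to the pair $x_t$, so it takes the next state from a buffer. It runs two independent streams of episodes. \emph{Replay} episodes fill one buffer of next states for each pair. \emph{Survey} episodes determine a confidence set and decide when a buffer may be read. This separation keeps the decisions independent of the unread buffer contents.

\textbf{Confidence Set.} We treat $\xi$ as an extra row $P_\circ=\xi$ of the model, visited once per episode, and put $\cX_\circ=\cX\cup\{\circ\}$. Let $N_t(x)$ count the visits to $x\in\cX_\circ$ in the survey episodes of iterations $1,\dots,t$. Put $n_t(x)=\min\{N_{t-1}(x),T\}$. Let $\widehat P_{t,x}$ be the empirical law of the first $n_t(x)$ next states observed at $x$ in these episodes, chosen arbitrarily if $n_t(x)=0$. With $\hel^2(p,p')=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2$, define
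\[
\cM_t=\big\{(P_x')_{x\in\cX_\circ}:\ n_t(x)\,\hel^2(P_x',\widehat P_{t,x})\leq\beta\ \text{ for all }x\in\cX_\circ\big\}.
\]
Let $\cK_t\subset\Delta(\cX)$ be the set of normalized occupancy measures of stationary policies in the models of $\cM_t$. We project onto $\cK_t$ in the Bregman divergence of the log-barrier,
\[
D(u,q)=\sum_{x\in\cX}\Big(\frac{u(x)}{q(x)}-\log\frac{u(x)}{q(x)}-1\Big)\geq0.
\]
Algorithm \ref{alg:main} gives the method. Its counter $M(x)$ records the number of served requests at $x$.

\begin{algorithm2e}[ht]
\caption{The NC-PG Algorithm}
\label{alg:main}
\DontPrintSemicolon
\textbf{Input:} $T$ and the parameters \eqref{eq:param}. Set $\theta_1\equiv-\log(SA)$, $v_1=0$, $B_0=I$, $M\equiv0$.\;
\For{$t=1,\dots,T$}{
Set $q_t=\argmin_{q\in\cK_t}D(q,e^{\theta_t})$, $\pi_t=\pi[q_t]$ and $r_t=\nabla F(Hq_t)/\ell$.\;
Under $\pi_t$, run $\mathrm{Poisson}(4/H)$ survey episodes and $\mathrm{Poisson}(8/H)$ replay episodes. For each replay transition $(x,s')$, append $s'$ to the buffer of $x$.\;
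Independently draw a request $x_t=(s_t,a_t)\sim q_t$.\;
\eIf{$M(x_t)+1\leq N_t(x_t)-4H\iota$}{
\emph{Serve the request.} Increase $M(x_t)$ by one. Remove the oldest entry $s_t'$ from the buffer of $x_t$, or take $s_t'=s_t$ if it is empty.\;
With probability $1-\gamma$, replace $s_t'$ by a fresh draw from $\xi$.\;
Set $\hat y_t=y_t(v_t)$ and update the critic by \eqref{eq:ons}.\;
}{
\emph{Refuse the request.} Set $\hat y_t=5\alpha H$, $v_{t+1}=v_t$ and $B_t=B_{t-1}$.\;
}
Set $\hat c_t=-\log(1-\hat y_t)$ and $\theta_{t+1}=\log q_t+\hat c_t\,\be_{x_t}$.\;
}
\textbf{Output:} $\theta_{out}=\log\bar q$, where $\bar q=\frac1T\sum_{t=1}^Tq_t$.\;
\end{algorithm2e}

A refused request receives an upper bound on every possible TD error, and this drives exploration. Each iteration uses on average at most $\frac{12}{H}(H+1)+\frac1H\leq25$ samples. The two projections are convex programs with $\cO(S^2A)$ and $S$ variables. We assume that they are solved exactly.

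\section{Sample Efficiency of NC-PG}
We first examine the overparameterization condition. We then prove the upper bounds and the lower bound. All proofs are in the appendix.

\subsection{The Overparameterization Condition}
\begin{proposition}
\label{prop:overpara}
Let $\lambda:\RR^m\to\RR^{\cX}$ be bounded and differentiable, and fix $\lambda^*\in\RR^{\cX}$ and $\ell_\theta>0$. Suppose that for every $\theta$ and all small enough $\epsilon>0$ there is $\theta_\epsilon$ with
\[
\lambda(\theta_\epsilon)=(1-\epsilon)\lambda(\theta)+\epsilon\lambda^*\qquad\text{and}\qquad\|\theta_\epsilon-\theta\|\leq\ell_\theta\,\epsilon\,\|\lambda(\theta)-\lambda^*\|.
\]
Then $\lambda(\theta)=\lambda^*$ for every $\theta$.
\end{proposition}

Assumption 5.11 of \cite{source} implies this hypothesis, with $\theta_\epsilon$ given by the local inverse. As stated, it therefore holds only when every parameter is optimal. One could require it only along the iterates, but its constants would then depend on the run and possibly on $\epsilon$.

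\subsection{Convergence Towards Global Optimality}
We analyze an \emph{ideal run} of Algorithm \ref{alg:main}, which has no replay episodes. In it, $s_t'$ is a fresh draw from $\bar P_{x_t}$ at every iteration, and the draw is ignored if the request is refused. The functions in \eqref{eq:td} are then defined for all $t$.

\begin{lemma}
\label{lem:couple}
Algorithm \ref{alg:main} and the ideal run can be coupled so that their outputs agree with probability at least $1-1/(5HT)$.
\end{lemma}

From now on, iterates refer to the ideal run. We write $\EE_t$ for expectation given everything before iteration $t$, and $\nu_t=\nu^{\pi_t}$. Let $\cE_t$ be the event that $n_j(x)\hel^2(P_x,\widehat P_{j,x})\leq3S\iota$ for all $j\leq t$ and $x\in\cX_\circ$. This event is determined before iteration $t$, as are $q_t$, $r_t$ and $v_t$.

The log-barrier needs a positive comparator. Let $\nu^{\rm unif}$ be the normalized occupancy measure of the uniform policy when the initial state is uniform, and put
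\[
u=(1-\tfrac1T)\nu^*+\tfrac1T\nu^{\rm unif},\qquad k_t(x)=\min\{1,\,2\beta/n_t(x)\},
\]
with $k_t(x)=1$ if $n_t(x)=0$.

\begin{lemma}
\label{lem:conf}
The following statements hold.\\
{\bf(i).} $\cK_t$ is compact and convex, and it contains a positive vector. Hence $q_t$ is well defined and positive.\\
{\bf(ii).} $\PP(\cE_T)\geq1-1/T$.\\
{\bf(iii).} On $\cE_t$ we have $u\in\cK_t$, and $\hel^2(P_x',P_x)\leq2k_t(x)$ for all $P'\in\cM_t$ and $x\in\cX_\circ$.
\end{lemma}

The next lemma bounds the quasi-reward of the optimal policy by the total increment of the logits.

\begin{lemma}
\label{lem:actor}
It holds that
\[
\alpha\,\EE\sum_{t=1}^T\langle r_t,\nu^*\rangle\leq\EE\sum_{t=1}^T\hat c_t+SA\iota+2.
\]
\end{lemma}

This total is what the critic minimizes. Let $Z$ be the number of refused requests.

\begin{lemma}
\label{lem:critic}
On every sample path and for every $v\in\cV$,
\[
\sum_{t=1}^T\hat c_t\leq\sum_{t=1}^Tc_t(v)+2S\iota+15\alpha HZ.
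\]
\end{lemma}

It remains to exhibit one good critic. For $q\in\Delta(\cX)$ define
\[
\Gamma(q,v)=\EE\big[z+4z^2\big],\qquad\text{where }z=v(s')-v(s),\quad(s,a)\sim q,\quad s'\sim\bar P_{sa}.
\]

\begin{lemma}
\label{lem:variance}
The following statements hold.\\
{\bf(i).} $\displaystyle\EE\sup_{v\in\cV}\Big\{\sum_{t=1}^T\big(c_t(v)-\alpha r_t(x_t)\big)-T\,\Gamma(\bar q,v)\Big\}\leq2\alpha^2T+S\iota+1$.\\
{\bf(ii).} For every positive $q\in\Delta(\cX)$ and every $r$ with $\|r\|_\infty\leq1$, there is $v\in\cV$ such that
\[
\Gamma(q,v)\leq\alpha\langle r,\nu^{\pi[q]}-q\rangle+32\alpha^2H.
\]
\end{lemma}

Part (ii) does not require $q$ to satisfy \eqref{eq:flow}. Its error term has order $\alpha^2H$, whereas bounding $z^2$ by its range would give $\alpha^2H^2$.

Finally we count refusals. They accumulate where the request rate $q_t$ is much larger than the visit rate $\nu_t$. The following lemma bounds this excess.

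\begin{lemma}
\label{lem:cover}
Let $P'$ be a model, and let $k:\cX_\circ\to[0,1]$ satisfy $\hel^2(P_x',P_x)\leq2k(x)$ for all $x$. Let $q$ be the normalized occupancy measure of a stationary policy $\pi$ in $P'$. Let $n(x)$ count the visits to $x$ in one episode of $\pi$ in the true MDP, with $n(\circ)=1$. Then
\[
\sum_{x\in\cX}\big(q(x)-2\nu^\pi(x)\big)_+\leq21\,\EE\sum_{x\in\cX_\circ}\min\{1,\,k(x)n(x)\}.
\]
\end{lemma}

Since $k_t(x)$ decays like the reciprocal of the visit count, the total excess grows only polylogarithmically in $T$.

\begin{lemma}
\label{lem:refuse}
It holds that $\EE[Z]\leq10^4S^2AH\iota^2$.
\end{lemma}

These lemmas together give our main theorem.

\begin{theorem}
\label{thm:main}
Let Assumption \ref{ass:F} hold, and let $T\geq10^4SAH\iota$. In every finite MDP, Algorithm \ref{alg:main} uses at most $25T$ samples in expectation, and
\[
\EE\big[F^*-F(\lambda^{\pi_{\theta_{out}}})\big]\leq41\,\ell\sqrt{\frac{SAH^3\iota}{T}}+2\cdot10^5\,\ell\,\frac{S^2AH^3\iota^2}{T}.
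\]
In particular, for every $\epsilon\in(0,\ell H]$, an expected gap of at most $\epsilon$ is reached with $\tO(SAH^3\ell^2\epsilon^{-2}+S^2AH^3\ell\epsilon^{-1})$ samples.
\end{theorem}

A \emph{generative model} returns a draw from $\xi$ or from any chosen $P_x$. With it, the episodes and the confidence set are unnecessary.

\begin{theorem}
\label{thm:gen}
Under the hypotheses of Theorem \ref{thm:main}, run Algorithm \ref{alg:main} with $\cK_t=\Delta(\cX)$ and no episodes, serving every request with a draw $s_t'\sim\bar P_{x_t}$ from a generative model. This uses $T$ samples, and
\[
\EE\big[F^*-F(\lambda^{\pi_{\theta_{out}}})\big]\leq41\,\ell\sqrt{SAH^3\iota/T}.
\]
\end{theorem}

\subsection{Optimality of the Rate}
The lower bound uses the hard instances of \cite{azar}, and we claim no novelty for it. We include a proof because our criterion is the expected gap from an initial distribution.

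\begin{theorem}
\label{thm:lower}
Let $S,A\geq2$, $\gamma\geq1/2$ and $0<\epsilon\leq\ell H/256$. There is a linear $F$ satisfying Assumption \ref{ass:F} with the following property. If an algorithm returns a stationary policy with expected gap at most $\epsilon$ in every MDP of this size, then in some such MDP its expected number of samples is at least $2^{-20}(S-1)AH^3\ell^2\epsilon^{-2}$. This holds even with a generative model.
\end{theorem}

In the range of Theorem \ref{thm:lower}, the minimax sample complexity is therefore $SAH^3\ell^2\epsilon^{-2}$ up to logarithms with a generative model. The same is true under episodic sampling when also $\epsilon\leq\ell/S$. We do not know whether the second term of Theorem \ref{thm:main} can be removed. Unlike TSIVR-PG, our method is tabular and its episodic version stores a model. We have not optimized its constants or tested it numerically.

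\newpage
\appendix

\section{Proof of Proposition \ref{prop:overpara}}
\begin{proof}
Let $f(\theta)=\|\lambda(\theta)-\lambda^*\|^2$ and $C=\sup f<\infty$. Since $f(\theta_\epsilon)=(1-\epsilon)^2f(\theta)$, we have
\[
(2\epsilon-\epsilon^2)f(\theta)=f(\theta)-f(\theta_\epsilon)\leq\|\nabla f(\theta)\|\,\ell_\theta\,\epsilon\sqrt{f(\theta)}+o(\epsilon).
\]
Hence $2\sqrt{f(\theta)}\leq\ell_\theta\|\nabla f(\theta)\|$ for every $\theta$.

Fix $\theta_0$ and $c>0$. As $f$ is bounded, $f(\theta)-c\|\theta-\theta_0\|^2$ has a maximizer $\theta'$. It satisfies $f(\theta')\geq f(\theta_0)$, $c\|\theta'-\theta_0\|^2\leq C$ and $\nabla f(\theta')=2c(\theta'-\theta_0)$. Therefore $\sqrt{f(\theta_0)}\leq\sqrt{f(\theta')}\leq\ell_\theta\sqrt{cC}$. Letting $c\to0$ gives $f(\theta_0)=0$.
\end{proof}

\section{A few supporting lemmas}
Throughout the appendix, $\kappa=1/(4H)$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^b$ with probability at most $e^{-b}$.

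\begin{lemma}
\label{lem:mgf}
Let $G$ count the visits to $x\in\cX$ in $\mathrm{Poisson}(m/H)$ independent episodes of $\pi$. Then
\[
\EE e^{\kappa G}\leq\exp\big\{\tfrac43m\kappa\nu^\pi(x)\big\}\qquad\text{and}\qquad\EE e^{-\kappa G}\leq\exp\big\{-\tfrac34m\kappa\nu^\pi(x)\big\}.
\]
\end{lemma}
\begin{proof}
Consider one episode with pairs $x_0,\dots,x_{\tau-1}$. Let $n$ count its visits to $x$, and let $n^{>h}$ count those after step $h$. Summing a geometric series gives
\[
e^{\pm\kappa n}-1=(e^{\pm\kappa}-1)\sum_{h<\tau}\one\{x_h=x\}\,e^{\pm\kappa n^{>h}}.
\]
We have $n^{>h}\leq\tau-h-1$. Given $\tau>h$ and $x_0,\dots,x_h$, the variable $\tau-h$ has the law of $\tau$, which is geometric with mean $H$. Moreover,
\[
\EE e^{\kappa\tau}=\frac{1-\gamma}{e^{-\kappa}-\gamma}\leq\frac1{1-\kappa H}=\frac43,\qquad\EE e^{-\kappa\tau}\geq e^{-\kappa H}\geq\frac34.
\]
It follows that
\begin{align*}
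\EE[e^{\kappa n}-1]&\leq(1-e^{-\kappa})\,\lambda^\pi(x)\,\EE e^{\kappa\tau}\leq\tfrac43\kappa\lambda^\pi(x),\\
\EE[1-e^{-\kappa n}]&\geq(e^{\kappa}-1)\,\lambda^\pi(x)\,\EE e^{-\kappa\tau}\geq\tfrac34\kappa\lambda^\pi(x).
\end{align*}
The compound Poisson formula $\EE e^{\pm\kappa G}=\exp\{\frac mH\EE[e^{\pm\kappa n}-1]\}$ finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:hel}
For distributions $p,p'$ on a finite set, a function $g$ and $c>0$,
\[
|p'g-pg|\leq c\min\{p(g^2),\,p'(g^2)\}+\big(c^{-1}+\|g\|_\infty\big)\hel^2(p,p').
\]
\end{lemma}
\begin{proof}
Put $\delta=\sqrt{p'}-\sqrt p$, so that $p'-p=2\sqrt{p'}\,\delta-\delta^2$ pointwise. Multiply by $g$, use $|2\sqrt{p'}\,\delta g|\leq cp'g^2+\delta^2/c$, and sum. This gives the bound with $p'(g^2)$. Exchanging $p$ and $p'$ gives the other.
\end{proof}

\section{Proof of Lemma \ref{lem:couple}}
\begin{proof}
Draw independent states $Y(x,j)\sim P_x$ for $x\in\cX$ and $j\geq1$. In the actual run, let the $j$-th replay visit to $x$ move to $Y(x,j)$. Define a second run that shares all other randomness, but in which the $j$-th served request at $x$ reads $Y(x,j)$ directly.

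The second run makes no use of the replay episodes. It reads each entry of $Y$ at most once, and its choice of entry depends only on entries already read and on randomness independent of $Y$. Each entry it reads is thus a fresh draw. After adding unused draws at refusals, it has the law of the ideal run. The two runs agree unless the actual run serves a request from an empty buffer.

Let $N_t'(x)$ count the replay visits to $x$ in iterations $1,\dots,t$ of the actual run. Given the past, the two streams of an iteration are independent. Since $\frac43\cdot4\leq\frac34\cdot8$, Lemma \ref{lem:mgf} shows that $\exp\{\kappa(N_t(x)-N_t'(x))\}$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-SAe^{-\iota}=1-1/(5HT)$ we have
\[
N_t'(x)\geq N_t(x)-4H\iota\qquad\text{for all }t\text{ and }x\in\cX.
\]
On this event every served request has $M(x_t)+1\leq N_t'(x_t)$, so its buffer is not empty.
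\end{proof}

\section{Proof of Lemma \ref{lem:conf}}
\begin{proof}
{\bf Proof of (i).} Substitute $m(x,s')=q(x)P_x'(s')$ in \eqref{eq:flow}. A vector $q\in\Delta(\cX)$ lies in $\cK_t$ if and only if there are $m\geq0$ and $\xi'\in\Delta(\cS)$ such that, for all $x\in\cX$ and $s'\in\cS$,
\begin{gather*}
\sum_{s''}m(x,s'')=q(x),\qquad\sum_aq(s',a)=(1-\gamma)\xi'(s')+\gamma\sum_{x'}m(x',s'),\\
n_t(x)\sum_{s''}\Big(\sqrt{m(x,s'')}-\sqrt{q(x)\widehat P_{t,x}(s'')}\Big)^2\leq\beta q(x),\qquad n_t(\circ)\,\hel^2(\xi',\widehat P_{t,\circ})\leq\beta.
\end{gather*}
The function $(\sqrt a-\sqrt b)^2$ is jointly convex. These conditions therefore define a compact convex set, and $\cK_t$ is its projection.

For a positive element, use the uniform policy, the rows $\widehat P_{t,x}$, and $\xi'=(1-\frac1T)\widehat P_{t,\circ}+\frac1T\mathrm{Unif}(\cS)$. This model is admissible because $\hel^2(\xi',\widehat P_{t,\circ})\leq\|\xi'-\widehat P_{t,\circ}\|_1\leq2/T$ and $n_t(\circ)\leq T$. Finally, $D(\cdot,e^{\theta_t})$ is strictly convex and diverges when a coordinate tends to zero. It thus has a unique minimizer on $\cK_t$, which is positive.

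{\bf Proof of (ii).} The successive next states observed at $x$ in survey episodes can be realized as an initial segment of an i.i.d.\ sequence with law $P_x$. The empirical law $\widehat p$ of its first $n$ terms satisfies
\[
\PP\big(n\,\mathrm{KL}(\widehat p\,\|P_x)>b\big)\leq(n+1)^Se^{-b}
\]
by \cite[Theorem 11.2.1]{cover}. Also $\hel^2\leq\mathrm{KL}$. For $b=3S\iota$ and $n\leq T$, the right side is at most $e^{-2\iota}\leq(5SAT)^{-2}$. A union bound over the at most $2SAT$ choices of $(x,n)$ gives the claim.

{\bf Proof of (iii).} The vector $u$ solves \eqref{eq:flow} with $\xi$ replaced by $\xi_u=(1-\frac1T)\xi+\frac1T\mathrm{Unif}(\cS)$. On $\cE_t$ the true rows $P_x$ are admissible, and the triangle inequality for $\hel$ gives
\[
n_t(\circ)\,\hel^2(\xi_u,\widehat P_{t,\circ})\leq2n_t(\circ)\cdot\tfrac2T+6S\iota\leq\beta.
\]
Thus $u\in\cK_t$. In the same way, $n_t(x)\hel^2(P_x',P_x)\leq2\beta+6S\iota\leq4\beta$ for $P'\in\cM_t$. Together with $\hel^2\leq2$, this proves the last claim.
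\end{proof}

\section{Proof of Lemma \ref{lem:actor}}
\begin{proof}
The vector $e^{\theta_{t+1}}$ differs from $q_t$ only at $x_t$, where it equals $q_t(x_t)/(1-\hat y_t)$. Therefore
\[
D(u,q_t)-D(u,e^{\theta_{t+1}})=\frac{u(x_t)}{q_t(x_t)}\,\hat y_t-\hat c_t.
\]
Let $I_t$ be the indicator of $\cE_t$, which is nonincreasing in $t$. When $I_t=1$ we have $u\in\cK_t$, so the Pythagorean inequality for Bregman projections gives $D(u,q_t)\leq D(u,e^{\theta_t})$. Telescoping and using $D\geq0$, we obtain
\begin{equation}
\label{eq:actor1}
\sum_{t=1}^TI_t\Big(\frac{u(x_t)}{q_t(x_t)}\,\hat y_t-\hat c_t\Big)\leq D(u,e^{\theta_1})=-\sum_x\log\big(SA\,u(x)\big)\leq SA\iota.
\end{equation}
The last step uses $u(x)\geq1/(SAHT)$.

The terms of \eqref{eq:actor1} are integrable because $\EE_t[u(x_t)/q_t(x_t)]=1$. Whether the request is served or refused, $\hat y_t\geq y_t(v_t)$. Hence
\begin{align*}
\EE_t\Big[\frac{u(x_t)}{q_t(x_t)}\,\hat y_t\Big]
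&\geq\alpha\langle r_t,u\rangle+\sum_{x=(s,a)}u(x)\big(\bar P_xv_t-v_t(s)\big)\\
&\overset{(a)}{=}\alpha\langle r_t,u\rangle+(1-\gamma)(\xi-\xi_u)v_t
\ \overset{(b)}{\geq}\ \alpha\langle r_t,\nu^*\rangle-\frac1T.
\end{align*}
Here (a) is the flow equation for $u$. Step (b) uses $\|u-\nu^*\|_1\leq2/T$, $\|\xi-\xi_u\|_1\leq2/T$ and $2\alpha+4\alpha H\leq1$.

Taking expectations in \eqref{eq:actor1} now gives $\EE\sum_tI_t(\alpha\langle r_t,\nu^*\rangle-\hat c_t)\leq SA\iota+1$. Finally, $|\alpha\langle r_t,\nu^*\rangle-\hat c_t|\leq1$, and $\EE\sum_t(1-I_t)\leq1$ by Lemma \ref{lem:conf}(ii). Removing the indicators therefore costs at most $1$.
\end{proof}

\section{Proof of Lemma \ref{lem:critic}}
\begin{proof}
We follow the analysis of \cite{ons}. At a served iteration put
\[
b=\langle g_t,v-v_t\rangle=\frac{y_t(v)-y_t(v_t)}{1-y_t(v_t)},\qquad\text{so that}\qquad|b|\leq\tfrac12.
\]
Then $c_t(v)-\hat c_t=-\log(1-b)\geq b+b^2/4$. The projection in \eqref{eq:ons} is nonexpansive in $\|\cdot\|_{B_t}$, so
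\[
\|v_{t+1}-v\|_{B_t}^2\leq\|v_t-v\|_{B_{t-1}}^2+b^2+4b+4g_t^\top B_t^{-1}g_t.
\]
Combining the two inequalities yields
\[
\hat c_t-c_t(v)\leq\tfrac14\big(\|v_t-v\|_{B_{t-1}}^2-\|v_{t+1}-v\|_{B_t}^2\big)+g_t^\top B_t^{-1}g_t.
\]
We have $g_t^\top B_t^{-1}g_t=1-\frac{\det B_{t-1}}{\det B_t}\leq\log\frac{\det B_t}{\det B_{t-1}}$. Also $g_t=(\be_{s_t'}-\be_{s_t})/(1-\hat y_t)$, so $\|g_t\|^2\leq3$. The critic does not change at refusals. The sum over served iterations therefore telescopes to at most
\[
\tfrac14\|v\|^2+\log\det B_T\leq S+S\log(1+3T)\leq2S\iota.
\]
At each refused iteration, $\hat c_t-c_t(v)\leq\log\frac{1+5\alpha H}{1-5\alpha H}\leq15\alpha H$.
\end{proof}

\section{Proof of Lemma \ref{lem:variance}}
\begin{proof}
{\bf Proof of (i).} Let $z_t(v)=v(s_t')-v(s_t)$ and $\phi(z)=z+2z^2$. For $v\in\cV$ we have $|z_t(v)|\leq4\alpha H\leq1/25$. Since $-\log(1-y)\leq y+y^2$ for $|y|\leq1/2$,
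\[
c_t(v)-\alpha r_t(x_t)\leq2\alpha^2+\phi(z_t(v)).
\]
As $\Gamma$ is linear in $q$, it suffices to prove $\EE\sup_{v\in\cV}\Xi(v)\leq S\iota+1$, where
\[
\Xi(v)=\sum_{t=1}^T\big(\phi(z_t(v))-\Gamma(q_t,v)\big).
\]
For $|z|\leq1/25$ we have $e^{\phi(z)}\leq1+\phi(z)+\phi(z)^2\leq1+z+4z^2$. For fixed $v$ this gives $\EE_te^{\phi(z_t(v))}\leq e^{\Gamma(q_t,v)}$, and hence $\EE e^{\Xi(v)}\leq1$.

Split each side of $\cV$ into $T$ equal intervals, and let $\mathcal N$ be the set of the $T^S$ cell centers. Jensen's inequality gives
\[
\EE\max_{v\in\mathcal N}\Xi(v)\leq\log\sum_{v\in\mathcal N}\EE e^{\Xi(v)}\leq S\log T\leq S\iota.
\]
Moving $v$ to the center of its cell changes each difference $v(s')-v(s)$ by at most $4\alpha H/T$. Both $z+2z^2$ and $z+4z^2$ are $2$-Lipschitz on $|z|\leq1/25$. So $\Xi$ changes by at most $16\alpha H\leq1$, which proves (i).

{\bf Proof of (ii).} Let $\pi=\pi[q]$ and $J=\langle r,\nu^\pi\rangle$. Let $V$ be the value function of $\pi$ for the reward $r$ in the true MDP, so that $\|V\|_\infty\leq H$. Choose
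\[
v=\alpha V-8\alpha^2V^2,
\]
with the square taken entrywise. Then $\|v\|_\infty\leq\alpha H(1+8\alpha H)$, so $v\in\cV$. With $\delta=V(s')-V(s)$, the difference $z=v(s')-v(s)$ has the two expressions
\[
z=\alpha\delta-16\alpha^2V(s)\delta-8\alpha^2\delta^2=\alpha\delta\big(1-8\alpha(V(s)+V(s'))\big).
\]
The second gives $4z^2\leq4\alpha^2\delta^2(1+16\alpha H)^2\leq8\alpha^2\delta^2$. Adding this to the first gives
\[
z+4z^2\leq\alpha\delta-16\alpha^2V(s)\delta.
\]
Under $(s,a)\sim q$, the action has law $\pi(\cdot|s)$ given $s$. By \eqref{eq:bellman}, $\EE[\delta\,|\,s]=J-r_\pi(s)\in[-2,2]$. Since $\EE[r_\pi(s)]=\langle r,q\rangle$, we conclude that $\Gamma(q,v)\leq\alpha(J-\langle r,q\rangle)+32\alpha^2H$.
\end{proof}

\section{Proof of Lemma \ref{lem:cover}}
\begin{proof}
Let $U=\{x\in\cX:q(x)>2\nu^\pi(x)\}$ and $\xi'=P'_\circ$. We must bound $q(U)-2\nu^\pi(U)$. Add a terminal state $\bot$, and put
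\[
p_x=\gamma P_x+(1-\gamma)\be_\bot,\qquad p_x'=\gamma P_x'+(1-\gamma)\be_\bot.
\]
Then $\hel^2(p_x,p_x')\leq2k(x)$. Let $f$ be $1/H$ times the value function of $\pi$ for the reward $\one_U$ \emph{in the model $P'$}, and set $f(\bot)=0$. Then $0\leq f\leq1$, $q(U)=\xi'f$, and
\begin{equation}
\label{eq:cover1}
\sum_a\pi(a|s)\big(p_{sa}'f-f(s)\big)=-\frac1H\sum_a\pi(a|s)\one_U(s,a).
\end{equation}

\textbf{Step 1: a drift bound in the true MDP.} Let $w=f+f^2/2$, which takes values in $[0,3/2]$. Fix $x=(s,a)$, and consider $\delta=f(\cdot)-f(s)$ and $g=w(\cdot)-w(s)$ as functions of the next state. They satisfy
\[
g=(1+f(s))\delta+\delta^2/2,\qquad|g|\leq\min\{2|\delta|,\,3/2\}.
\]
Lemma \ref{lem:hel} with $c=1/8$ gives
\[
p_xg\geq p_x'g-\tfrac18p_x'(g^2)-19k(x)\geq(1+f(s))\,p_x'\delta-19k(x).
\]
Average over $a\sim\pi(\cdot|s)$, and use \eqref{eq:cover1} and $1+f(s)\leq2$. This yields
\begin{equation}
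\label{eq:cover2}
\sum_a\pi(a|s)\big(w(s)-p_{sa}w\big)\leq\sum_a\pi(a|s)\Big(\frac2H\one_U(s,a)+19k(s,a)\Big).
\end{equation}

\textbf{Step 2: summing along a shortened episode.} Run one episode of $\pi$ in the true MDP. Mark each visit to a pair $x$ independently with probability $k(x)$. Let $\mu(x)$ be the expected number of visits to $x$ up to and including the first marked visit, counting the whole episode if no visit is marked. Write $\mu(s)=\sum_a\mu(s,a)$. Then $\mu\leq H\nu^\pi$, $\mu(s,a)=\mu(s)\pi(a|s)$, and
\[
\mu(s')=\xi(s')+\sum_{x\in\cX}\mu(x)(1-k(x))p_x(s')\qquad\text{for }s'\in\cS.
\]
Multiply by $w(s')$ and sum over $s'$. Using $w(\bot)=0$ and then \eqref{eq:cover2}, we obtain
\[
\xi w=\sum_{x=(s,a)}\mu(x)\big(w(s)-p_xw\big)+\sum_{x\in\cX}\mu(x)k(x)\,p_xw\leq2\nu^\pi(U)+21\sum_{x\in\cX}\mu(x)k(x).
\]
The product $\mu(x)k(x)$ is the probability that the first marked visit is a visit to $x$. It is at most the probability that some visit to $x$ is marked, and so at most $\EE\min\{1,k(x)n(x)\}$.

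\textbf{Step 3: the initial distribution.} Lemma \ref{lem:hel} with $c=1/2$ gives
\[
q(U)=\xi'f\leq\xi f+\tfrac12\xi(f^2)+3\hel^2(\xi,\xi')\leq\xi w+6k(\circ).
\]
Combining this with Step 2 proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:refuse}}
\begin{proof}
Define the excess $\rho_t=\sum_{x\in\cX}(q_t(x)-2\nu_t(x))_+\leq1$.

\textbf{Step 1: refusals are bounded by the excess.} Fix $x\in\cX$. Let $Q_t(x)$ count the requests at $x$ in iterations $1,\dots,t$, and define
\[
W_t=Q_t(x)-N_t(x)-\frac32\sum_{j\leq t}\big(q_j(x)-2\nu_j(x)\big),\qquad W_0=0.
\]
Since $e^\kappa-1\leq\frac32\kappa$, we have $\EE_te^{\kappa\one\{x_t=x\}}\leq\exp\{\frac32\kappa q_t(x)\}$. For $G_t(x)=N_t(x)-N_{t-1}(x)$, Lemma \ref{lem:mgf} gives $\EE_te^{-\kappa G_t(x)}\leq\exp\{-3\kappa\nu_t(x)\}$. The request and the survey episodes are independent given the past, so $e^{\kappa W_t}$ is a supermartingale. Integrating Ville's inequality yields $\EE\max_{t\geq0}W_t\leq1/\kappa=4H$.

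Let $Z(x)$ count the refusals at $x$. If the last one occurs at iteration $t$, then at that time $M(x)+1>N_t(x)-4H\iota$ and $Z(x)=Q_t(x)-M(x)$. Consequently,
\[
Z(x)\leq\max_{t\geq0}W_t+\frac32\sum_{j=1}^T\big(q_j(x)-2\nu_j(x)\big)_++4H\iota+1.
\]
This also holds if $Z(x)=0$. Summing over $x$ gives
\begin{equation}
\label{eq:refuse1}
\EE[Z]\leq9SAH\iota+\frac32\,\EE\sum_{t=1}^T\rho_t.
\end{equation}

\textbf{Step 2: the total excess.} The vector $q_t$ is the normalized occupancy measure of $\pi_t$ in some model of $\cM_t$. On $\cE_t$, Lemma \ref{lem:conf}(iii) allows us to apply Lemma \ref{lem:cover} with $k=k_t$. Iteration $t$ contains a survey episode with probability $1-e^{-4/H}\geq(1-e^{-4})/H$. In that case $G_t(x)$ is at least the visit count of the first such episode, for every $x\in\cX_\circ$. As $21/(1-e^{-4})\leq22$, we obtain
\begin{equation}
\label{eq:refuse2}
\rho_t\leq22H\,\EE_t\sum_{x\in\cX_\circ}\min\{1,\,k_t(x)G_t(x)\}+\one\{\cE_t\text{ fails}\}.
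\end{equation}
By its definition, $k_t(x)\leq\frac{4\beta}{1+N_{t-1}(x)}+\frac{2\beta}T$. Since $4\beta\geq1$ and $\min\{1,z\}\leq\frac32\log(1+z)$ for $z\geq0$,
\[
\min\{1,\,k_t(x)G_t(x)\}\leq6\beta\log\frac{1+N_t(x)}{1+N_{t-1}(x)}+\frac{2\beta\,G_t(x)}T.
\]
We have $\EE N_T(x)\leq4T$. By Jensen's inequality, the sum of the right side over $t$ has expectation at most $6\beta\log(1+4T)+8\beta\leq140S\iota^2$. Now sum \eqref{eq:refuse2} over $t$, using $|\cX_\circ|\leq2SA$ and Lemma \ref{lem:conf}(ii). This gives
\[
\EE\sum_{t=1}^T\rho_t\leq6160\,S^2AH\iota^2+1.
\]
Substituting into \eqref{eq:refuse1} proves the lemma.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:gen}}
\begin{proof}
Consider the ideal run. Put $\Phi(q)=F(Hq)/(\ell H)$. This function is concave on $\Delta(\cX)$, with supergradient $\nabla F(Hq)/\ell$ at $q$. Let $\bar\nu=\nu^{\pi[\bar q]}$ be the true normalized occupancy measure of the output policy, and let $\bar r=\nabla F(H\bar\nu)/\ell$.

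On each sample path, apply Lemma \ref{lem:variance}(ii) to $\bar q$ and $\bar r$. Together with the supergradient inequality at $\bar\nu$, it gives $\bar v\in\cV$ such that
\[
\Gamma(\bar q,\bar v)\leq\alpha\langle\bar r,\bar\nu-\bar q\rangle+32\alpha^2H\leq\alpha\big(\Phi(\bar\nu)-\Phi(\bar q)\big)+32\alpha^2H.
\]
Lemmas \ref{lem:critic} and \ref{lem:variance}(i) are uniform in $v$, so they apply to $\bar v$. Since $\EE_t[r_t(x_t)]=\langle r_t,q_t\rangle$, they yield
\[
\EE\sum_t\hat c_t\leq\alpha\,\EE\sum_t\langle r_t,q_t\rangle+\alpha T\,\EE\big[\Phi(\bar\nu)-\Phi(\bar q)\big]+34\alpha^2HT+3S\iota+1+15\alpha H\,\EE[Z].
\]
On the other hand, concavity gives
\[
\sum_t\langle r_t,\nu^*-q_t\rangle\geq\sum_t\big(\Phi(\nu^*)-\Phi(q_t)\big)\geq T\big(\Phi(\nu^*)-\Phi(\bar q)\big).
\]
Combine the last two displays with Lemma \ref{lem:actor}. The terms $\Phi(\bar q)$ cancel, and $SA\iota+3S\iota+3\leq7SA\iota$. We are left with
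\[
\alpha T\,\EE\big[\Phi(\nu^*)-\Phi(\bar\nu)\big]\leq7SA\iota+34\alpha^2HT+15\alpha H\,\EE[Z].
\]
Multiplying by $\ell H/(\alpha T)$ and inserting the value of $\alpha$ gives
\begin{equation}
\label{eq:final}
\EE\big[F^*-F(H\bar\nu)\big]\leq41\,\ell\sqrt{\frac{SAH^3\iota}T}+\frac{15\,\ell H^2\,\EE[Z]}T.
\end{equation}

For Theorem \ref{thm:main}, bound $\EE[Z]$ by Lemma \ref{lem:refuse}. The gap always lies in $[0,2\ell H]$. By Lemma \ref{lem:couple}, passing to the actual run therefore adds at most $\ell/T$ to its expectation. This proves the stated bound.

In Theorem \ref{thm:gen} the next states are fresh draws, $Z=0$, and $u\in\cK_t$ always holds. The proof of Lemma \ref{lem:actor} applies with $I_t\equiv1$, and Lemmas \ref{lem:critic} and \ref{lem:variance} are unchanged. Hence \eqref{eq:final} holds without its last term.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\begin{proof}
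Let $m=S-1$ and $\eta=128\epsilon/(\ell H^2)\leq1/(2H)$. The initial state is uniform on $\{1,\dots,m\}$, and state $S$ is absorbing. The utility is $F(\lambda)=\ell\sum_{i\leq m}\sum_a\lambda(i,a)$.

We draw the MDP at random. Independently for each $i\leq m$, with probability $1/2$ no action is special at $i$. Otherwise one uniformly chosen action is special. An ordinary action stays at $i$ with probability $\gamma$, and a special action stays with probability $\gamma+\eta$. The remaining probability goes to state $S$.

A policy that plays the special action at $i$ with probability $p$ has value $\ell/(1-\gamma^2-\gamma\eta p)$ there. The derivative in $p$ is at least $\ell\gamma\eta/(1-\gamma^2)^2\geq\ell\eta H^2/8=16\epsilon$. Such a state therefore contributes at least $16\epsilon(1-p)/m$ to the gap.

Suppose that an algorithm uses at most $n=mA/(64H\eta^2)$ samples in expectation in every MDP. Let $\hat\pi$ be its output, and let $n_{ia}$ count its samples at $(i,a)$. Write $\EE_{i,0}$ for expectation given that $i$ has no special action, and $\EE_{i,a}$ for expectation given that $a$ is special at $i$. Then $\EE_{i,0}[n_{ia}]\leq2\EE[n_{ia}]$. Also,
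\[
\mathrm{KL}\big(\mathrm{Ber}(\gamma)\,\|\,\mathrm{Ber}(\gamma+\eta)\big)\leq\frac{\eta^2}{(\gamma+\eta)(1-\gamma-\eta)}\leq4H\eta^2.
\]
The chain rule for relative entropy and Pinsker's inequality give
\[
\EE_{i,a}[\hat\pi(a|i)]\leq\EE_{i,0}[\hat\pi(a|i)]+\sqrt{4H\eta^2\,\EE[n_{ia}]}.
\]
Averaging over the $mA$ pairs and using Jensen's inequality, we obtain
\[
\frac1{mA}\sum_{i,a}\EE_{i,a}[\hat\pi(a|i)]\leq\frac1A+\sqrt{\frac{4H\eta^2n}{mA}}\leq\frac34.
\]
The expected gap over the random MDP is then at least $\frac12\cdot16\epsilon\cdot\frac14=2\epsilon$. An algorithm with expected gap at most $\epsilon$ in every MDP must therefore use more than $n=2^{-20}(S-1)AH^3\ell^2\epsilon^{-2}$ samples in expectation in some MDP.
\end{proof}

\end{document}
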